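# Orthonormal discriminant vectors for minimum distance recognition of random Gaussian classes: an order-optimal transform and the exact price of orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Foley–Sammon transform (FST), its trace ratio generalization (GFST) and many related methods project patterns on orthonormal vectors and then apply the minimum distance classifier. This paper determines how well any such method can recognize in the following model: the class means are drawn independently from a Gaussian distribution and are known to the classifier, and the patterns are Gaussian about them with a common covariance. For any number of classes, any bound on the number of vectors and any error level at most 1/10, one explicit criterion decides whether that level can be reached, up to a large absolute constant factor in the signal-to-noise ratio. An explicit transform attains the bound.

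The price of orthogonality is the worst-case ratio between the logarithms of the numbers of classes recognized by the Bayes classifier and by the best orthonormal transform, as these numbers tend to infinity. We find it exactly in every dimension $n$. For nonsingular within-class scatter it is $a+(n+1-2^a)/\lceil n/2\rceil$, where $a=\lfloor\log_2 n\rfloor$. Lastly, we give scatter matrices for which FST and GFST have error above 3% on two classes, with any number of vectors, while the new transform recognizes exponentially many classes with vanishing error.

*Keywords:* Feature extraction; Orthonormal discriminant vectors; Generalized Foley–Sammon transform; Minimum distance classifier; Recognition capacity

**Nomenclature**

| | |
|---|---|
| $S_b,\ S_w$ | between-class and within-class scatter matrices of order $n$; $S_t=S_b+S_w$ |
| $\sigma_1\le\dots\le\sigma_n$ | eigenvalues of $S_w$; $\Delta_r=\sigma_1+\dots+\sigma_r$ |
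| $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ | eigenvalues of $(S_w+tI)^{-1}S_b$ |
| $A,\ B$ | $\Phi^TS_b\Phi$ and $\Phi^TS_w\Phi$ for the transform $\Phi$ under discussion |
| $m,\ \varepsilon$ | number of classes and error level; $s=\ln(1/\varepsilon)$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |

## 1. Introduction

Orthonormal discriminant vectors have been used for feature extraction since Foley and Sammon (1975), who chose them one at a time by the Fisher criterion. Liu et al. (1992) let each choice take account of the scatter along the earlier vectors. Guo et al. (2003) chose all the vectors together by maximizing

$$J(\Phi)=\operatorname{tr}(\Phi^TS_b\Phi)/\operatorname{tr}(\Phi^TS_w\Phi),\qquad \Phi^T\Phi=I,$$

and gave a convergent algorithm for the resulting GFST. They compared the three methods by the errors of the minimum distance classifier on face images.

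The maximization of $J$ is now well understood (Wang et al., 2007; Ngo et al., 2012). There are also perturbation and estimation bounds for orthogonal discriminant subspaces (Ferrandi et al., 2022; Keith-Norambuena and Bekios-Calfa, 2026). However, $J$ is only a substitute for the recognition rate. These results do not say which orthonormal vectors recognize best. Nor do they say how much is lost by requiring orthonormality, which is the issue between orthogonal and uncorrelated discriminant vectors (Jin et al., 2001; Ye, 2005).

Recognition rates have been studied in other settings. Hamsici and Martinez (2008) minimize the Bayes error over one-dimensional projections and extend the solution greedily. Willems et al. (2003) identify the capacity of a biometric system with a mutual information. Nokleby et al. (2015) give limits for subspace classifiers with many classes. The closest work is the theory of mismatched decoding (Merhav et al., 1994; Lapidoth, 1996), which gives the asymptotic random coding rate of a *given* distance. Here the distance has to be optimized over all orthogonal projections, in a fixed dimension and with no restriction on conditioning. We know of no earlier solution of this problem, even in order of magnitude.

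This paper solves it, up to a constant factor in the signal-to-noise ratio, in the Gaussian model of probabilistic discriminant analysis (Ioffe, 2006) with known class means. The answer has a simple reading. Requiring $r$ features to be orthonormal costs as much as adding white noise whose variance is set by the $r$ smallest eigenvalues of $S_w$. The transform that attains the bound takes regularized Fisher vectors (Hastie et al., 1995) and pads them with the directions of least within-class scatter. The bound is precise enough to give the exact worst-case price of orthogonality, which is about $\log_2(n+1)$.

Section 2 defines the model and the new criterion. Section 3 proves the main result, Theorem 4, and describes the algorithm. Section 4 compares the best orthonormal transform with the Bayes classifier and with the existing transforms. Section 5 is a summary.

## 2. The minimum distance classifier and the capacity criterion

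Let $S_b$ and $S_w$ be positive-semidefinite. The class means $\mu_1,\dots,\mu_m$ are drawn independently from $N(0,S_b)$. The classes are equally likely. A pattern of class $i$ is $x=\mu_i+z$, where $z\sim N(0,S_w)$ is independent of the means.

We assume throughout that $\ker S_w\subseteq\ker S_b$, since otherwise one suitable vector gives zero error for every $m$. Thus $\ker S_w$ is the null space of $S_t$, which may be nontrivial.

**Definition 1.** An *orthonormal transform* is an $n\times r$ matrix $\Phi$ with $\Phi^T\Phi=I$. Its error is

$$\operatorname{err}_m(\Phi)=\Pr\{\|\Phi^T(x-\mu_j)\|\le\|\Phi^T(x-\mu_1)\|\text{ for some }j\ne1\},\qquad x=\mu_1+z .$$

For a given $\varepsilon$, let $M_R$ be the largest $m\ge1$ such that $\operatorname{err}_m(\Phi)\le\varepsilon$ for some orthonormal transform with at most $R$ columns. Write $M=M_n$.

The probability is over the means and the noise, and $\Phi$ may depend on $S_b,S_w,m,\varepsilon$. Transforms fitted to the means themselves are treated in Corollary 3.

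**Definition 2.** Put $\lambda_i(0)=\lim_{t\downarrow0}\lambda_i(t)$ and

$$t_r=\frac1r\max\{\Delta_r,\ \min(r,s)\,\sigma_r\}. \tag{1}$$

For $1\le R\le n$ and $\gamma>0$, the *capacity criterion* is

$$G_R(\gamma)=\max_{1\le r\le R}\ \prod_{i=1}^r\bigl(1+\gamma\lambda_i(t_r)\bigr)^{1/2}. \tag{2}$$

Write $G=G_n$. Changing $\gamma$ is the same as rescaling $S_b$.

At least $r/2$ of the numbers $\sigma_1,\dots,\sigma_r$ are at least $\sigma_{\lceil r/2\rceil}$. Hence

$$\tfrac12\sigma_{\lceil r/2\rceil}\le t_r\le\sigma_r. \tag{3}$$

We use the following consequences of the Courant–Fischer theorem freely. The function $\lambda_i(t)$ is nonincreasing, and $\lambda_i(2t)\ge\lambda_i(t)/2$. Restriction to a subspace cannot increase the $i$th largest eigenvalue of a definite pencil. It cannot decrease the $i$th smallest eigenvalue of $S_w$.

## 3. Solving method

### 3.1. Basic theorems

We first construct the transform, and then bound the performance of all others.

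**Theorem 1.** *For $1\le r\le n$, $t>0$ and $\alpha>0$, there is an orthonormal transform $\Phi(r,t,\alpha)$ with $r$ columns such that*

$$\|B\|\le\sigma_r+t,\qquad \operatorname{tr}B\le\Delta_r+rt,\qquad \det\Bigl(I+\frac{2\alpha}{t}A\Bigr)\ge\prod_{i=1}^r(1+\alpha\lambda_i(t)). \tag{4}$$

**Proof.** Let $U$ consist of $r$ leading generalized eigenvectors, scaled so that

$$U^T(S_w+tI)U=tI,\qquad U^TS_bU=t\operatorname{diag}(\lambda_1(t),\dots,\lambda_r(t)).$$

Then $U^TU\preceq I$. Let $V$ consist of orthonormal eigenvectors of $S_w$ for $\sigma_1,\dots,\sigma_r$. Using the singular value decomposition of $V^TU$, multiply $U$ and $V$ on the right by orthogonal matrices so that $V^TU=D_0$ is diagonal with entries in $[0,1]$.

Write $U=VD_0+Y$. The range of $V$ is invariant under $S_w$, so

$$V^TY=V^TS_wY=0,\qquad Y^T(S_w+tI)Y\preceq tI.$$

For diagonal $D$ put $X=VD+Y$ and

$$f(D)=\det\bigl(I+(\alpha/t)X^TS_bX\bigr).$$

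This is the Gram determinant of the matrix obtained by stacking $I$ on $(\alpha/t)^{1/2}S_b^{1/2}X$. Each diagonal entry of $D$ enters only one column, and enters it affinely. By the Cauchy–Binet formula, $f$ is convex in each entry separately. Starting from $D_0$, we can therefore replace the entries one at a time by $+1$ or $-1$ without decreasing $f$. The final $D$ satisfies

$$f(D)\ge f(D_0)=\prod_{i\le r}(1+\alpha\lambda_i(t)).$$

For this $D$, the matrix $X^TX=I+Y^TY$ lies between $I$ and $2I$. Also

$$X^TS_wX=DV^TS_wVD+Y^TS_wY$$

has norm at most $\sigma_r+t$ and trace at most $\Delta_r+rt$. Take $\Phi=X(X^TX)^{-1/2}$. Congruence by $(X^TX)^{-1/2}$ multiplies each ordered eigenvalue of a positive-semidefinite matrix by a factor in $[1/2,1]$. This gives (4). □

We call $\Phi(r,t,\alpha)$ a *padded transform*. The construction is an approximate form of the classical dilation of a contraction to an isometry.

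**Corollary 1.** *If $t>0$ and $t\ge\sigma_r$, then $\Phi=\Phi(r,t,1/8)$ satisfies*

$$\operatorname{err}_m(\Phi)\le(m-1)\prod_{i=1}^r\bigl(1+\lambda_i(t)/8\bigr)^{-1/2}. \tag{5}$$

**Proof.** Let $\delta=\Phi^T(\mu_2-\mu_1)\sim N(0,2A)$. Class 2 causes an error when $\delta^T\Phi^Tz\ge\|\delta\|^2/2$. Since $\|B\|\le2t$, this has probability at most

$$E\exp(-\|\delta\|^2/(16t))=\det(I+A/(4t))^{-1/2}.$$

Apply (4) and sum over the competing classes. □

The next two theorems concern an arbitrary orthonormal transform with $r$ columns and $A\neq0$. For $t>0$ define

$$W=A(A+tI)^{-1},\qquad d=\operatorname{tr}W,\qquad \beta=\|W^{1/2}BW^{1/2}\|,$$

$$\nu=\max\{\operatorname{tr}(WB),\ \min(s,d)\,\beta\}.$$

The ratio $\nu/(td)$ is continuous in $t$ and is at most $\|B\|/t$. As $t\downarrow0$, the matrix $W$ tends to the projection on the range of $A$. Since $\ker B\subseteq\ker A$, the quantity $\operatorname{tr}(WB)$ has a positive limit, so the ratio tends to infinity. Hence we may fix $t$, and define $H$, by

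$$\nu=10^6\,td,\qquad H=\det(I+A/t)^{1/2}e^{5d}. \tag{6}$$

**Theorem 2.** *If $m\ge2$, $0<\varepsilon\le1/10$ and $\operatorname{err}_m(\Phi)\le\varepsilon$, then*

$$H\ge\max\{\sqrt2,\ m/(15\varepsilon)\}.$$

**Proof.** We work with the projected vectors in $\mathbb R^r$. Thus $z\sim N(0,B)$, and $\mu_1=A^{1/2}\xi$ with $\xi$ standard normal.

*Step 1: an event on which the noise is large.* Put $Z=z^TWz$ and $\Omega=\{Z\ge\nu/100\}$. We claim that

$$\Pr(\Omega)\ge\max\{7.9\,\varepsilon,\ 0.8\,e^{-d/10}\}. \tag{7}$$

The variable $Z$ has the law of $\sum\beta_ig_i^2$, where the $g_i$ are independent standard normal variables, $\sum\beta_i=\operatorname{tr}(WB)$ and $\max\beta_i=\beta$. If $\nu=\operatorname{tr}(WB)$, then

$$\Pr(\Omega^c)\le e^{1/2}Ee^{-50Z/\nu}=e^{1/2}\prod(1+100\beta_i/\nu)^{-1/2}\le(e/101)^{1/2}<0.17,$$

which gives (7).

Otherwise $\nu=u\beta$ with $u=\min(s,d)>1$. For $y\ge0$, Jensen's inequality gives

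$$\Pr(|g_1|\ge y)=e^{-y^2/2}Ee^{-y|g_1|}\ge e^{-y^2/2-0.8y}.$$

Taking $y=\sqrt u/10$ gives $\Pr(\Omega)\ge e^{-u/10}$. This is at least $e^{-d/10}$, and also at least $\varepsilon^{1/10}\ge7.9\varepsilon$. So (7) holds.

*Step 2: a biased competitor.* Fix $z\in\Omega$. Let $g\sim N(0,I)$ be independent of everything else, and put

$$\theta=10td/Z\le10^{-3},\qquad v=\theta A^{1/2}(A+tI)^{-1}z,$$

$$\zeta=W\xi+(I-W^2)^{1/2}g,\qquad \xi'=\zeta+v,\qquad \mu'=A^{1/2}\xi'.$$

Then $\zeta$ is standard normal, and $\|v\|^2\le\theta^2Z/t\le d/100$. The vector $\eta=A^{1/2}(\zeta-\xi)$ is centered normal with covariance $2A(I-W)=2tW$. We have

$$x-\mu'=(z-\theta Wz)-\eta,\qquad \|z-\theta Wz\|^2\le\|z\|^2-\theta Z=\|z\|^2-10td .$$

Thus $\|x-\mu'\|<\|z\|$ whenever $\eta^T(z-\theta Wz)\ge0$ and $\|\eta\|^2<10td$. Since $E\|\eta\|^2=2td$, symmetry and Markov's inequality show that this has probability at least $0.4$ over $(\xi,g)$.

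*Step 3: removal of the bias.* Given $(\xi,z)$, the density of $\xi'$ relative to $N(0,I)$ is

$$\det(I-W^2)^{-1/2}e^{T},\qquad T=\tfrac12(\|\zeta\|^2-\|g\|^2)+v^T\zeta+\tfrac12\|v\|^2 .$$

The determinant factor is at most $\det(I-W)^{-1/2}=\det(I+A/t)^{1/2}$.

In an eigenbasis of $W$, with eigenvalues $w_i$, the pairs $(\zeta_i,g_i)$ are independent and $\operatorname{Var}(\zeta_i^2-g_i^2)=4w_i^2$. The quadratic and linear parts of $T$ are uncorrelated. Hence, over $(\xi,g)$,

$$ET\le d/200,\qquad \operatorname{Var}T=\operatorname{tr}W^2+\|v\|^2\le(d+1/200)^2.$$

By Chebyshev's inequality, $T\le4.1d+0.02$ with probability at least $15/16$.

Let $q(\xi,z)$ be the probability over $g$ that both this bound and $\|x-\mu'\|<\|z\|$ hold. Put $q=0$ for $z\notin\Omega$. Since $0.4-1/16>1/3$, we have $\bar q:=Eq\ge\Pr(\Omega)/3$. Put

$$p=\det(I+A/t)^{-1/2}e^{-4.1d-0.02}.$$

By the density bound, given $(\xi,z)$, each true competitor $\mu_j\sim N(0,A)$ is nearer to $x$ than $\mu_1$ with probability at least $p\,q(\xi,z)$.

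*Step 4: all the competitors.* The competitors are independent, and $y\mapsto1-(1-y)^{m-1}$ is concave and vanishes at $0$. Therefore

$$\varepsilon\ge\bar q\,\bigl(1-(1-p)^{m-1}\bigr)\ge\bar q\,\frac{(m-1)p}{1+(m-1)p}.$$

It follows that $1/p\ge(m-1)(\bar q/\varepsilon-1)$. By (7), $\bar q/\varepsilon\ge2.6$. Hence $1/p\ge1.6$, and also

$$1/p\ge\frac m2\cdot\frac{0.6\,\bar q}{\varepsilon}\ge0.08\,e^{-d/10}\,\frac m\varepsilon .$$

Since $H=e^{0.9d-0.02}/p$, both claims follow. □

*Note:* Change of measure is the usual tool for random coding converses (Merhav et al., 1994). The coupling above makes the loss depend on the effective dimension $d$ alone, rather than on $r$ or on the conditioning of $B$.

**Theorem 3.** *Under (6), $G_r(Ke^{14})\ge H$, where $K=8\cdot10^6$.*

**Proof.** Put $\tau=Kt$, so that $\operatorname{tr}(WB)\le\nu=\tau d/8$. Let $x_1\ge\dots\ge x_r$ be the eigenvalues of $A/t$, and let $w_i=x_i/(1+x_i)$.

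*Step 1: the number of useful features.* We find an integer $q$ with $1\le q\le r$ such that

$$t_q\le\tau,\qquad \sum_{i\le q}w_i\ge\tfrac78d,\qquad x_i\le1\ \text{ for }i>q. \tag{8}$$

Let $\Pi$ be the spectral projection of $B$ for the eigenvalues at most $\tau$, and let $j$ be its rank. Since $I-\Pi\preceq B/\tau$, Ky Fan's maximum principle gives

$$w_1+\dots+w_j\ge\operatorname{tr}(W\Pi)\ge7d/8.$$

Let $h$ be the number of $w_i$ exceeding $1/2$, and take $q=\max(j,h)$. The last two conditions in (8) hold. If $q=j$, then $t_q\le\sigma_j\le\tau$.

If $q=h>j$, let $\Pi'$ project on the $h$ leading eigenvectors of $W$. Then $\Pi'\preceq2W$, so

$$\Delta_h\le\operatorname{tr}(\Pi'B)\le2\operatorname{tr}(WB),\qquad \sigma_h\le\|B^{1/2}\Pi'B^{1/2}\|\le2\beta .$$

Since $7d/8\le h\le2d$, we get $ht_h\le4\nu=\tau d/2\le\tau h$. This proves (8).

*Step 2: comparison with the regularized eigenvalues.* Let $y_1\ge\dots\ge y_r$ be the eigenvalues of $(tI+B/K)^{-1}A$. Then

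$$y_i\le x_i,\qquad y_i\le K\lambda_i(\tau)\le K\lambda_i(t_q).$$

Put $F=(B/\tau)^{1/2}$. Since $(I+A/t)^{-1}=I-W$,

$$\det(I+A/t+F^2)=\det(I+A/t)\det(I+F(I-W)F).$$

It follows that

$$\sum_{i\le r}\ln\frac{1+x_i}{1+y_i}=\ln\frac{\det(I+F^2)}{\det(I+F(I-W)F)}\le\operatorname{tr}(FWF)\le\frac d8. \tag{9}$$

The first inequality uses the concavity of $\ln\det$ and the fact that $I+F(I-W)F\succeq I$.

Each term on the left of (9) is at least $w_i-y_i/(1+y_i)$, which is nonnegative. Also, by (8),

$$\sum_{i>q}\ln(1+x_i)\le2\sum_{i>q}w_i\le d/4.$$

Hence

$$\sum_{i\le q}\ln(1+y_i)\ge\ln\det(I+A/t)-\tfrac38d,\qquad \sum_{i\le q}\frac{y_i}{1+y_i}\ge\tfrac34d .$$

Convexity of $u\mapsto\ln(1+e^uy)$ gives $\ln(1+e^{14}y)\ge\ln(1+y)+14y/(1+y)$. Therefore

$$2\ln G_r(Ke^{14})\ge\sum_{i\le q}\ln(1+e^{14}y_i)\ge\ln\det(I+A/t)+10d=2\ln H.\qquad\square$$

**Theorem 4 (main theorem).** *There are absolute constants $c=1/2000$ and $C$ with the following property. In the model of Section 2, let $m\ge2$, $0<\varepsilon\le1/10$ and $1\le R\le n$.*

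(1) *If $G_R(c)\ge m/\varepsilon$, then a padded transform with at most $R$ columns has $\operatorname{err}_m\le\varepsilon$.*

(2) *If some orthonormal transform with at most $R$ columns has $\operatorname{err}_m\le\varepsilon$, then $G_R(C)\ge m/\varepsilon$.*

**Proof.** To prove (1): let $r$ attain $G_R(c)$. Write $t=t_r$, $\lambda_i=\lambda_i(t)$ and $h=\lceil r/2\rceil$.

*Case 1: $t=\sigma_r$.* If $t>0$, then (5) bounds the error of $\Phi(r,t,1/8)$ by $(m-1)/G_R(c)<\varepsilon$. If $t=0$, the strict inequality allows a small positive parameter to be used instead.

In the remaining cases $0<t<\sigma_r$, and so $r>s$.

*Case 2: $t<\sigma_r$ and $c\lambda_h<1$.* Pair each index above $h$ with a distinct index at most $h$. Since $(1+x)(1+y)\le1+3x$ for $0\le y\le\min(1,x)$,

$$G_R(c)^2\le\prod_{i\le h}(1+3c\lambda_i)\le\prod_{i\le h}\bigl(1+\lambda_i(2t)/8\bigr).$$

By (3), $2t\ge\sigma_h$. So (5) applies to $\Phi(h,2t,1/8)$ and gives the result.

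*Case 3: $t<\sigma_r$ and $c\lambda_h\ge1$.* Take $\Phi=\Phi(r,t,1/32)$. By (1) and (4), $\operatorname{tr}B\le2rt$ and $\|B\|\le b:=2rt/s$. Thus

$$E\exp\bigl(\|\Phi^Tz\|^2/(4b)\bigr)=\det(I-B/(2b))^{-1/2}\le e^{\operatorname{tr}B/(2b)},$$

and

$$\Pr(\|\Phi^Tz\|^2>16rt)\le e^{-3rt/b}=\varepsilon^{3/2}\le\varepsilon/2.$$

For any fixed $x$, the probability that $\|\Phi^T(x-\mu_2)\|^2\le16rt$ is at most

$$e^{r/2}E\,e^{-\|\Phi^T(x-\mu_2)\|^2/(32t)}\le e^{r/2}\det\Bigl(I+\frac A{16t}\Bigr)^{-1/2}\le e^{r/2}\prod_{i\le r}\Bigl(1+\frac{\lambda_i}{32}\Bigr)^{-1/2}.$$

The ratio $(1+\lambda_i/32)/(1+c\lambda_i)$ is always at least 1. For $i\le h$ it is at least $1/(64c)>4e^2$. So the last bound is at most $1/(2G_R(c))$, and the error is at most $\varepsilon/2+m/(2G_R(c))\le\varepsilon$.

To prove (2): we have $A\ne0$, since otherwise the error is 1. Put $\gamma=Ke^{14}$. Theorems 2 and 3 give

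$$G_R(\gamma)\ge H\ge\max\{\sqrt2,\ m/(15\varepsilon)\}.$$

The square of each product in (2) is a polynomial in $\gamma$ with nonnegative coefficients and constant term 1. Hence

$$G_R(450\gamma)^2\ge450\,(H^2-1)\ge225H^2\ge(m/\varepsilon)^2 .$$

Take $C=450Ke^{14}$. □

**Corollary 2.** *For $0<\varepsilon\le1/10$,*

$$\varepsilon G_R(c)-1<M_R\le\max\{1,\varepsilon G_R(C)\}. \tag{10}$$

*In particular, $\ln M_R=\ln G_R(1)+O(R+s)$ with an absolute implied constant. Moreover, if an orthonormal transform has error at most $\varepsilon$ on $m$ classes for $(S_b,S_w)$, then a padded transform with no more columns has error at most $\varepsilon$ on $m$ classes for $((C/c)S_b,S_w)$.*

**Proof.** Inequality (10) restates Theorem 4. The ratio $G_R(\gamma)/G_R(1)$ lies between $1$ and $\gamma^{R/2}$, which gives the second claim. The last claim follows from Theorem 4 because $t_r$ does not depend on $S_b$. □

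In practice the transform is often fitted to the enrolled classes. Let $\operatorname{err}(\Phi\mid\mu)$ be the error given the $m$ means, averaged over the classes.

**Corollary 3.** *Let $0<\varepsilon\le1/10$, $m_0=M_R+1\le m$ and $N=\lfloor m/m_0\rfloor$. With the infimum taken over orthonormal transforms with at most $R$ columns,*

$$E\inf_\Phi\operatorname{err}(\Phi\mid\mu)\ge\tfrac12\Bigl(\varepsilon-4n\sqrt{(\ln m)/N}\Bigr).$$

**Proof.** Form $N$ disjoint groups of $m_0$ classes. They contain at least half of the classes. Draw one pattern from each class. Let $f_j(\Phi)$ be the fraction of patterns in group $j$ that are misclassified within that group. The left side is at least $\frac12E\inf_\Phi N^{-1}\sum_jf_j(\Phi)$.

The $f_j$ are independent and identically distributed, with values in $[0,1]$, and $Ef_j(\Phi)=\operatorname{err}_{m_0}(\Phi)>\varepsilon$. They are determined by fewer than $m^2$ homogeneous linear inequalities in $\Phi\Phi^T$. By Sauer's lemma, the vector $(f_j(\Phi))_j$ takes at most $Q=m^{2n^2}$ values as $\Phi$ varies. Symmetrization and the finite class bound (Boucheron et al., 2005, Section 3) bound the expected uniform one-sided deviation by $2\sqrt{2(\ln Q)/N}$. □

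*Note:* Even a transform fitted to the means therefore has average error at least $\varepsilon/4$ once $m/M_R$ exceeds a constant multiple of $n^2\varepsilon^{-2}\ln m$.

### 3.2. The algorithm

The proofs give the following procedure for given $R$, $m$ and $\varepsilon$.

(1) Diagonalize $S_w$ and compute $t_1,\dots,t_R$.

(2) Compute the eigenvalues $\lambda_i(t_r)$ and select the $r$ attaining $G_R(c)$.

(3) Choose the parameters $(r,t_r,1/8)$, $(\lceil r/2\rceil,2t_r,1/8)$ or $(r,t_r,1/32)$ according to Case 1, 2 or 3 above. If $t_r=0$, use a small positive parameter as in Case 1.

(4) Form $V$ and $Y$ as in Theorem 1, choose the signs in $D$ one at a time, and orthonormalize $VD+Y$.

After step (1), the main work is $O(R)$ generalized eigenvalue problems and $O(R)$ determinants of order at most $R$. When $S_t$ is singular, its null space is kept and supplies the first padding vectors.

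## 4. Comparison results

In this section $\varepsilon\in(0,1/10]$ is fixed and $R=n$.

### 4.1. Comparison with the Bayes classifier

Let $M^*$ be the largest $m$ for which the Bayes classifier, using all of $x$, has error at most $\varepsilon$. Clearly $M\le M^*$. Put

$$\mathcal I=\tfrac12\sum_i\ln(1+\lambda_i(0)).$$

Let $\iota$ be the log-likelihood ratio of $N(\mu_1,S_w)$ to $N(0,S_t)$ at $x=\mu_1+z$. It has mean $\mathcal I$ and variance $\sum\lambda_i(0)/(1+\lambda_i(0))\le2\mathcal I$. By the standard threshold bounds of channel coding (see Polyanskiy et al., 2010), for every $u>0$ the Bayes error lies between

$$\Pr(\iota\le\ln m-u)-e^{-u}\qquad\text{and}\qquad\Pr(\iota\le\ln m+u)+e^{-u}.$$

Chebyshev's inequality gives the known estimate

$$\ln M^*=\mathcal I+O_\varepsilon(1+\sqrt{\mathcal I}). \tag{11}$$

For $0\le k<n$, define the *price of orthogonality*

$$\pi(n,k)=\limsup_{M^*\to\infty}\frac{\ln M^*}{\ln M},$$

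where $(S_b,S_w)$ ranges over the pairs of order $n$ allowed in Section 2 with $\dim\ker S_w=k$.

**Theorem 5.** *If $n\le2k+1$, then $\pi(n,k)=1$. Otherwise*

$$\pi(n,k)=a+\frac{n+1-2^a(k+1)}{\lceil n/2\rceil},\qquad a=\Bigl\lfloor\log_2\frac n{k+1}\Bigr\rfloor. \tag{12}$$

**Proof.** Write $\kappa=k+1$, $h=\lceil n/2\rceil$ and $\rho=n+1-2^a\kappa$. For $\kappa\le q\le n$, call $\{q,\dots,\min(2q-1,n)\}$ the *window at $q$*. Since $2^a\kappa>n/2$, we have $\rho\le h\le2^a\kappa$.

To prove the upper bound: on the range of $S_w$, write $N=I+S_w^{-1/2}S_bS_w^{-1/2}$ in an eigenbasis of $S_w$, indexed by $\kappa,\dots,n$. For a set $S$ of indices, let $\mathcal I(S)$ be half the logarithm of the corresponding principal minor.

Let $e^{2b_j}$ be the $j$th pivot of $N$ in Gaussian elimination. It is the minimum of $v^TNv$ over vectors with $v_j=1$ supported on indices at most $j$. Restricting the support to $S$ can only increase this minimum. Therefore

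$$b_j\ge0,\qquad \sum_jb_j=\mathcal I,\qquad \sum_{j\in S}b_j\le\mathcal I(S). \tag{13}$$

Suppose $r=|S|\le\min S$. By (3), $S_w+t_rI\preceq2S_w$ on the span of the eigenvectors indexed by $S$. Hence

$$\mathcal I(S)\le L:=\ln G(2).$$

If $n\le2k+1$, the whole index set qualifies, and $\mathcal I\le L$.

Otherwise, let $b^*_\kappa\ge\dots\ge b^*_n$ be the decreasing rearrangement of the $b_j$. The $i$th largest of $b_q,\dots,b_n$ is at least $b^*_{q+i-1}$. Any $q$ or fewer of $b_q,\dots,b_n$ have sum at most $L$. So $b^*$ has sum at most $L$ on every window.

The windows at $\kappa,2\kappa,\dots,2^{a-1}\kappa$ cover all but the $\rho$ smallest terms. The average of those terms is at most the average over the window at $h$, which has $h\ge\rho$ elements. Hence $\mathcal I\le(a+\rho/h)L$.

By Corollary 2, $L=\ln M+O_{n,\varepsilon}(1)$. With (11), this proves the upper bound in both cases. The first case is then complete because $M\le M^*$.

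To prove the lower bound when $n\ge2\kappa$: define $\psi(y)=1/(2^ih)$ for $2^ih\le y<2^{i+1}h$, $i\in\mathbb Z$. This function is nonincreasing, and $\int_y^{2y}\psi=1$ for all $y>0$. Put

$$b_j=\int_j^{j+1}\psi\quad(\kappa\le j<h),\qquad b_j=1/h\quad(h\le j\le n).$$

The sequence is nonincreasing and lies in $(0,1]$. Its sum is 1 on each window at $q\le h$, and at most 1 on each later window. Its total is $a+\rho/h$.

For $T>1$, take $S_w$ and $S_b$ diagonal, with the first $k$ entries zero and

$$\sigma_j=(nT^2)^j,\qquad (S_b)_{jj}=T^{2b_j}\sigma_j\qquad(j\ge\kappa).$$

Then $\mathcal I\ge(a+\rho/h)\ln T$.

Fix $r$ and put $q=\max(r,\kappa)$. Since $t_r\ge\sigma_r/n$, the regularized eigenvalue belonging to coordinate $j$ is at most 1 for $j<q$. For $j\ge q$ it is at most $T^{2b_j}$. Any $r$ or fewer of $b_q,\dots,b_n$ have sum at most 1. Therefore

$$G(C)\le(1+C)^{n/2}\,T .$$

By (10), $\ln M\le\ln T+O_n(1)$. Let $T\to\infty$ and use (11). □

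*Note:* The values of $\pi(n,0)$ for $n=1,\dots,7$ are $1,\,2,\,2,\,5/2,\,8/3,\,3,\,3$. The price equals $\log_2(n+1)$ when $n+1$ is a power of two, and always differs from it by less than 1. The sets with $|S|\le\min S$ are those of Schreier (1930). A similar logarithm occurs when a matrix is written as a convex combination of projections (Choi and Wu, 1990).

*Note:* Guo et al. (2003, Section 3.2) discard the null space of $S_t$, since it carries no class information. For the minimum distance classifier this can be costly. Appending $n-1$ zero coordinates to the worst-case pairs above lowers their limiting ratio from $\pi(n,0)$ to $\pi(2n-1,n-1)=1$.

### 4.2. Comparison for a given within-class scatter matrix

The worst case above uses a very wide spectrum. The next theorem determines, up to constants, how the worst loss depends on a nonsingular $S_w$. Let $\ell$ be the number of distinct integers among

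$$\lfloor\log_2\sigma_{2^j}\rfloor,\qquad 0\le j\le\log_2n .$$

**Theorem 6.** *Let $S_w$ be positive-definite.*

(1) *For every $S_b$, $\ \ln\bigl((M+1)/\varepsilon\bigr)\ge c\,\mathcal I/(6\ell)$.*

(2) *There is an $S_b$ with $\mathcal I\ge\ell/(8C)$ for which every orthonormal transform has $\operatorname{err}_2>1/10$.*

**Proof.** To prove (1): merge the index blocks $[2^j,2^{j+1})\cap[1,n]$ that have the same value of $\lfloor\log_2\sigma_{2^j}\rfloor$. This gives $\ell$ groups.

In a group $S$, let $r$ be the first index of its last block. Then $|S|\le2r$, and $t_r\le\sigma_r\le2\sigma_i$ for all $i\in S$. Thus $S_w+t_rI\preceq3S_w$ on the corresponding subspace, and

$$\mathcal I(S)\le2\ln G(3)\le6\ln G(1).$$

By (13), $\mathcal I\le6\ell\ln G(1)$. Now use (10) and $G(c)\ge G(1)^c$.

To prove (2): choose one $j$ for each of the $\ell$ values. Let $\Pi_j$ project on the first $2^j$ eigenvectors of $S_w$. Summing over the chosen $j$, put

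$$S_b=\frac1{2C}\sum_j2^{-j}S_w\Pi_j .$$

The numbers $\lambda_i(0)$ are at most 1 and have sum $\ell/(2C)$. So $\mathcal I\ge\ell/(8C)$.

Take $\varepsilon=1/10$ in (1). For every $r$,

$$2C\sum_{i\le r}\lambda_i(t_r)\le\sum_{2^j\ge r/2}r2^{-j}+\sum_{2^j<r/2}\frac{\sigma_{2^j}}{t_r}\le4+6 .$$

In the last sum each term is at most 2, by (3). The numerators lie in distinct dyadic intervals, so the sum is at most three times its largest term. Hence $G(C)\le e^{5/2}<20$, and Theorem 4(2) applies with $m=2$. □

*Note:* If the eigenvalues of $S_w$ are proportional to $i^{-\alpha}$, $i=1,\dots,n$, with $\alpha\ge0$, then $\ell\le\alpha+3$. For power-law spectra the padded transform therefore keeps a fraction of the Bayes exponent that does not depend on $n$.

### 4.3. Comparison with FST and GFST

The existing transforms have no such guarantee, even for a power law.

**Theorem 7.** *Let $S_w=\operatorname{diag}(1,2^{-2},\dots,n^{-2})$ and $S_b=S_w+e_1e_1^T$, where $e_1$ is the first coordinate vector. For every number of vectors and every $m\ge2$, each of FST, GFST, the method of Liu et al. (1992) and the orthonormalized Fisher vectors has $\operatorname{err}_m>0.03$. A padded transform has*

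$$\operatorname{err}_m\le(m-1)(17/16)^{-n/4}.$$

**Proof.** The Fisher ratio is maximal only along $e_1$. So the subspaces of the three methods other than GFST contain $e_1$, as does that of GFST for $r=1$.

For $r\ge2$ put $\Pi=\Phi\Phi^T$. Its diagonal entries lie in $[0,1]$, and those after the first have sum at least $r-1$. Hence

$$J(\Phi)=1+\frac{\Pi_{11}}{\operatorname{tr}(\Pi S_w)}\le1+\frac{\Pi_{11}}{\Pi_{11}+\Delta_{r-1}}\le1+\frac1{1+\Delta_{r-1}} .$$

The bound is attained by $e_1$ together with the last $r-1$ coordinate vectors. Equality requires $\Pi_{11}=1$. So every GFST subspace contains $e_1$ as well.

Now suppose $\Pi e_1=e_1$, and let $\delta=\mu_2-\mu_1$. Then $\delta^T\Pi S_w\Pi\delta\ge\delta_1^2$ and $\|\Pi\delta\|\le\|\delta\|$. With $Q$ the standard normal tail function,

$$\operatorname{err}_m\ge\operatorname{err}_2\ge E\,Q\bigl(\|\delta\|^2/(2|\delta_1|)\bigr).$$

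Here $\delta_1=2g$ with $g$ standard normal. The sum $\sum_{i\ge2}\delta_i^2$ is independent of $g$ and has mean less than $4/3$. Since $Q$ is decreasing and convex on $[0,\infty)$,

$$\operatorname{err}_2\ge E\,Q\Bigl(|g|+\frac1{3|g|}\Bigr)\ge\Pr\bigl(\tfrac13\le|g|\le1\bigr)\,Q(4/3)>0.42\cdot0.09>0.03 .$$

Finally take $r=\lceil n/2\rceil$ and $t=\sigma_r$. At least $r$ eigenvalues of $S_w$ are at least $t$, and $S_b\succeq S_w$. So $\lambda_r(t)\ge1/2$, and (5) gives the last claim. □

## 5. Summary

For Gaussian classes with known Gaussian random means and error levels at most 1/10, the criterion (2) describes the best performance of orthonormal discriminant vectors under the minimum distance classifier. The padded transform attains it up to an absolute constant factor in the signal-to-noise ratio. The worst-case price of orthogonality is given exactly by Theorem 5, and it falls to 1 when the null space of $S_t$ has dimension at least $(n-1)/2$. FST and GFST can fail on two classes for scatter matrices that allow an orthonormal transform to recognize exponentially many.

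The constant $C$ obtained here is very large, about $4\cdot10^{15}$. Theorem 4 therefore determines orders of magnitude and exponents rather than numerical error rates. Corollary 1 and Theorems 5 and 7 do not depend on its size. Class means estimated from a few samples, and non-Gaussian classes, are not covered.
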